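# What are operator weights worth? Sharp comparisons between Operatorial Kriging and Trace-Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian random field valued in a Hilbert space can be predicted with scalar weights (Trace-Kriging) or with operator weights (Operatorial Kriging). We determine how much the latter can gain. We consider mean-square continuous fields with known covariance and unknown constant mean, and average the error over a bounded domain of $\mathbb R^d$. To match $n$ sites used with operator weights, up to a constant factor, Trace-Kriging needs a worst-case number of suitably placed sites of order (a) $nK^2$ for general $K$-dimensional fields, (b) $nK$ for stationary ones, (c) $n^{d/(d-1)}$ for isotropic fields of unrestricted dimension, when $d\ge2$, and (d) $n$ if the isotropic model is also valid in $\mathbb R^{d+1}$. No smoothness is assumed, and all four orders are sharp. For a Matérn trace-covariogram of smoothness $\nu$ and uniform random sites covering a neighbourhood of the domain, isotropy in $\mathbb R^d$ allows operator weights to improve the error from $n^{-2\nu/d}$ to $n^{-2\nu/(d-1)}$, and no further. On an infinite regular grid, they can at most halve the error of an isotropic model valid in $\mathbb R^{d+2}$.

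*Keywords:* Geostatistics, functional data, Cokriging, trace-covariogram, isotropy, random waves

## 1. Introduction

Curves, densities and images observed at spatial locations are commonly modelled as a partial observation of a random field in a Hilbert space. Two kinds of linear predictor are available for such data. Trace-Kriging assigns one real number to each observation (Goulard and Voltz, 1993; Giraldo et al., 2011; Menafoglio et al., 2013), and requires a single scalar covariogram. Cokriging assigns an operator to each observation (Nerini et al., 2010), and requires the whole cross-covariance structure.

Menafoglio and Petris (2016) placed both predictors within a theory of Operatorial Kriging, valid in any separable Hilbert space. Their main practical conclusion was that the simpler method suffices: in Section 6.2 they argue that the two predictors coincide whenever the dimension $K$ of the data is at most the number $n$ of sites. This equivalence fails already for $K=2$ and $n=3$, as we show below. The underlying question remains. If only the trace-covariogram is modelled, how much accuracy can be lost?

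We answer it in terms of the symmetries of the field. Under stationarity alone, operator weights can be worth a $K$-fold increase in the number of sites. Under isotropy they can be worth one spatial dimension, however large $K$ is. If the isotropic model is valid in one further dimension, as the usual models are, they are worth at most a constant factor in the number of sites.

Section 2 reviews earlier work and summarizes the results, and Section 3 sets the notation. Sections 4 and 5 treat finite-dimensional and isotropic fields. Section 6 compares the two predictors at the same sites. Section 7 discusses applications and Section 8 concludes.

## 2. Scalar versus operator weights: state of the art and main contributions

The classical result is *autokrigeability*: if the covariance is a scalar function times a fixed operator, and all components are observed at the same sites, the two predictors coincide (Wackernagel, 2003). Beyond this case, the comparison has been made numerically (Kleijnen and Mehdad, 2014; Menafoglio et al., 2016) or within particular models. Zhang and Cai (2015) compute the asymptotic efficiency of Kriging in a bivariate exponential model, and Bachoc et al. (2022) study Cokriging under misspecification. Ashton and Sollich (2012) and Chen et al. (2026) quantify the gain in separable models when the components are observed at different sites or with noise. We know of no earlier sharp bound that is uniform over cross-covariance structures.

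The table shows our main results. Its middle column is the worst-case order of the number of sites that Trace-Kriging needs to match $n$ sites used with operator weights (Theorems 2 and 3). The last column is the smallest operatorial error compatible with a Matérn trace-covariogram at $n$ random sites, where the Trace-Kriging error has order $n^{-2\nu/d}$ (Theorem 6).

| Class of fields | Sites needed | Smallest operatorial error |
|---|---|---|
| General, dimension $K$ | $nK^2$ | not treated |
| Stationary, dimension $K$ | $nK$ | $(nK)^{-2\nu/d}$, for $K\le n$ |
| Isotropic in $\mathbb R^d$, $d\ge2$, unrestricted dimension | $n^{d/(d-1)}$ | $n^{-2\nu/(d-1)}$ |
| Isotropic in $\mathbb R^{d+1}$, unrestricted dimension | $n$ | $n^{-2\nu/d}$ |

For isotropic fields, we also find the exact infimum of the operatorial variance given the trace-covariogram, for every design (Proposition 4). For fields isotropic in $\mathbb R^{d+2}$ and infinite regular grids, this gives a universal factor of two (Theorem 7).

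Three tools are borrowed: volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012), a majorization inequality from quantum information theory (Nielsen and Kempe, 2001), and multilevel Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). We prove the versions we need. The main new steps are the reduction to random waves in Proposition 4, the bound of Lemma 5, which holds at all frequencies and so removes any smoothness assumption, and the extremal fields of Section 6.1.

## 3. Kriging errors and the spectrum of the trace-covariogram

Let $D\subset\mathbb R^d$ be nonempty, bounded and open. Integrals over $D$ refer to Lebesgue measure normalized to mass one. Let $\mathcal H$ be a real separable Hilbert space of dimension $K\le\infty$. Let $\{X_s,\ s\in\mathbb R^d\}$ be a jointly measurable, mean-square continuous Gaussian field in $\mathcal H$ with constant mean. The errors below do not depend on the mean, which we set to zero in computations.

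We denote the cross-covariance operator by $C(s,t)$ and the trace-covariogram by $C_{tr}(s,t)=\operatorname{tr}C(s,t)$. The notation $a\lesssim b$ hides a constant independent of $n$ and $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

A *design* is a set $S=\{s_1,\dots,s_n\}\subset\mathbb R^d$. The Operatorial and Trace-Kriging variances are

$$\sigma^2_{op}(s;S)=\inf_{\sum\Lambda_i=I}\mathbb E\Big\|X_s-\sum_i\Lambda_iX_{s_i}\Big\|^2,\qquad \sigma^2_{tr}(s;S)=\inf_{\sum\lambda_i=1}\mathbb E\Big\|X_s-\sum_i\lambda_iX_{s_i}\Big\|^2,$$

where the $\Lambda_i$ are bounded operators and the $\lambda_i$ are real. For an infinite design we take the infimum over finite subsets. The averages of these variances over $s\in D$ are denoted by $\mathcal E_{op}(S)\le\mathcal E_{tr}(S)$.

The first infimum is the error of

$$X_{s_1}+\mathbb E[X_s-X_{s_1}\mid X_{s_i}-X_{s_1},\ 2\le i\le n].$$

Indeed, by martingale convergence this conditional expectation is a mean-square limit of finite-rank linear functions of the increments. It is a measurable linear transformation (Mandelbaum, 1984), so $\sigma_{op}^2$ is also the optimal error in the class considered by Menafoglio and Petris (2016).

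**Definition 1.** *The field is stationary if $C(s,t)$ depends only on $s-t$. For $p\ge d$, it is isotropic in $\mathbb R^p$ if $C(s,t)$ depends only on $|s-t|$ and this function of distance is a valid covariance on $\mathbb R^p$.*

Let $T$ be the integral operator on $L^2(D)$ with kernel $C_{tr}$, and let $\Pi$ be the projection onto functions with zero average. Call $\theta_1\ge\theta_2\ge\dots$ the eigenvalues of $\Pi T\Pi$, and put $\tau_N=\sum_{j>N}\theta_j$. Let $X^{(k)}$ be the coordinates of $X$ in an orthonormal basis. Ky Fan's principle gives

$$\tau_N=\min_V\ \operatorname{tr}(I-P_V)T=\min_V\ \sum_k\mathbb E\,\operatorname{dist}(X^{(k)},V)^2,\tag{1}$$

where $V$ ranges over the subspaces of $L^2(D)$ of dimension at most $N+1$ that contain the constants, and $P_V$ is the projection onto $V$.

The next lemma adapts known results to an unknown mean. The lower bound goes back to Micchelli and Wahba (1981). The upper bound is that of Guruswami and Sinop (2012); see Belhadji et al. (2020) for continuous domains.

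**Lemma 1.** *Every design $S'$ of at most $r$ sites satisfies $\mathcal E_{tr}(S')\ge\tau_{r-1}$. Conversely, there is a design $S'\subset D$ of at most $r$ sites, determined by $D$, $r$ and $C_{tr}$, such that*

$$\mathcal E_{tr}(S')\le\frac{r+1}{r-N}\,\tau_N\qquad\text{for all }0\le N<r.$$

*Proof.* The predictor is $X_{s_1}+\sum_{i\ge2}\lambda_i(s)(X_{s_i}-X_{s_1})$, with weights that can be chosen continuous in $s$. Its coordinates lie in the span of $1,\lambda_2,\dots,\lambda_r$, so (1) gives the lower bound.

Regard each $X_s$ as a vector in the Hilbert space of square-integrable $\mathcal H$-valued random variables. For almost every $s$,

$$X_s=\int_DX_t\,dt+\sum_{j\ge1}\sqrt{\theta_j}\,\phi_j(s)\zeta_j,$$

where the $\zeta_j$ are orthonormal in that space and $\phi_0=1,\phi_1,\dots$ are orthonormal in $L^2(D)$. Let $G_r(s_1,\dots,s_r)$ be the Gram determinant of the increments $X_{s_i}-X_{s_1}$, with $G_1=1$. By the Cauchy–Binet formula,

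$$G_r=\sum_{|J|=r-1}\Big(\prod_{j\in J}\theta_j\Big)\Big(\det[\phi_j(s_i)]_{j\in J\cup\{0\},\,i\le r}\Big)^2 .$$

Hence $\int_{D^r}G_r=r!\,e_{r-1}$, where $e_k$ is the $k$th elementary symmetric function of the $\theta_j$.

Since $G_{r+1}(S',s)=G_r(S')\sigma_{tr}^2(s;S')$, the $G_r$-weighted average of $\mathcal E_{tr}(S')$ is $(r+1)e_r/e_{r-1}$. Every set of $r$ indices contains at least $r-N$ indices larger than $N$, so $(r-N)e_r\le\tau_Ne_{r-1}$. This proves the upper bound when $e_{r-1}>0$. Otherwise take the largest $r'$ with $e_{r'-1}>0$; then $r'<r$ sites give zero error. ∎

## 4. Finite-dimensional fields

This Section covers multivariate data and the discretized problem of Menafoglio and Petris (2016).

**Theorem 2.** *Let $K<\infty$. Put $N=(n-1)K^2$ in general, and $N=(n-1)K$ for stationary fields.*

*(i) Every design $S$ of $n$ sites satisfies $\mathcal E_{op}(S)\ge\tau_N$. Hence, for each $r>N$, the design $S'$ of Lemma 1 satisfies*

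$$\mathcal E_{tr}(S')\le\frac{r+1}{r-N}\,\mathcal E_{op}(S).$$

*(ii) Let $n\ge2$, with $n$ odd in the stationary case. There are a field in the class and a design $S$ of $n$ sites such that $\mathcal E_{op}(S)=0$, whereas $\mathcal E_{tr}(S')>0$ for every design of at most $N$ sites.*

Thus $N+1$ is the exact number of sites needed for a finite ratio, under the conditions of (ii), and $2N+1$ sites always give a ratio of at most two. We prove the theorem in the following paragraphs.

*General fields.* Identify $\mathcal H$ with $\mathbb R^K$. The optimal predictor is

$$X_{s_1}+\sum_{i\ge2}\Lambda_i(s)(X_{s_i}-X_{s_1}),\tag{2}$$

with matrices $\Lambda_i(s)$ continuous in $s$. Its coordinates lie in the span of $1$ and the $(n-1)K^2$ entries of these matrices. The bound follows from (1).

*Stationary fields.* Apply $\Pi$ to each coordinate of (2). The result lies in a fixed subspace of $L^2(D;\mathbb R^K)$, spanned by the $N=(n-1)K$ columns of the matrices $\Pi\Lambda_i$. Therefore $\mathcal E_{op}(S)$ is at least the sum of the eigenvalues, after the first $N$, of the covariance operator $\mathbf T$ of $\Pi X$. Since $\operatorname{tr}\mathbf T=\sum_j\theta_j$, it suffices to show that the $N$ largest eigenvalues of $\mathbf T$ have sum at most $\theta_1+\dots+\theta_N$. This is the Nielsen–Kempe inequality for separable states, and stationarity is what makes it applicable.

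By Cramér (1940), $C(s,t)=\int \mathrm e^{\mathrm i\xi\cdot(s-t)}F(d\xi)$ for a finite measure $F$ with positive semidefinite Hermitian values. Take the density of $F$ with respect to its trace, and split it into rank-one terms using the columns of its square root. This gives

$$C(s,t)=\int \mathrm e^{\mathrm i\xi(a)\cdot(s-t)}v(a)v(a)^*\,\mathfrak m(da),\qquad v(a)\in\mathbb C^K,\quad|v(a)|=1,$$

for a finite measure $\mathfrak m$. Define $B:L^2(\mathfrak m)\to L^2(D)$ by

$$Bg=\Pi\int \mathrm e^{\mathrm i\xi(a)\cdot s}g(a)\,\mathfrak m(da).$$

Let $M_k$ be multiplication by $v_k(a)$, and put $\mathbf Bg=(BM_kg)_{k\le K}$. Then $BB^*=\Pi T\Pi$ and $\mathbf B\mathbf B^*=\mathbf T$. For an orthogonal projection $P$ of rank at most $N$,

$$\operatorname{tr}(P\,\mathbf B^*\mathbf B)=\operatorname{tr}(\tilde P\,B^*B),\qquad \tilde P=\sum_kM_kPM_k^*.$$

Because $\sum_kM_kM_k^*=\sum_kM_k^*M_k=I$, we have $0\le\tilde P\le I$ and $\operatorname{tr}\tilde P\le N$. The right-hand side is therefore at most $\theta_1+\dots+\theta_N$. Maximizing over $P$ proves (i).

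*Sharpness.* By Lemma 1, it suffices to find a field with $\mathcal E_{op}(S)=0$ for which $\Pi T\Pi$ has rank $N$.

In the general case, choose continuous matrix functions $\Phi_2,\dots,\Phi_n$ with $\Phi_i(s_j)=\delta_{ij}I$ for $1\le j\le n$. Adding disjoint bumps away from $S$, we can make their entries and the constant $1$ linearly independent on $D$. Put $X_s=\sum_i\Phi_i(s)\zeta_i$ with independent standard Gaussian vectors $\zeta_i$. Then (2) is exact with $\Lambda_i=\Phi_i$, and the rank is $(n-1)K^2$.

In the stationary case, write $n=2q+1$ and place the sites at spacing $h$ on the first coordinate axis. Let $x$ denote the first coordinate of $s$, and set

$$X_s^{(k)}=\alpha_{k0}+\sum_{j=1}^q\big(\alpha_{kj}\cos\omega_{kj}x+\alpha'_{kj}\sin\omega_{kj}x\big).$$

Here the coefficients are independent standard Gaussians and the $qK$ frequencies are distinct points of $(0,\pi/h)$. For each $k$, the $n$ numbers $1,\mathrm e^{\pm\mathrm i\omega_{kj}h}$ are distinct. By the Vandermonde determinant, $X^{(k)}$ is therefore interpolated exactly from $S$, with weights that sum to one. The rank is $2qK=(n-1)K$. ∎

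For $K=2$ and $n=3$, the last example has an invertible data covariance and satisfies $\mathcal E_{op}(S)=0<\mathcal E_{tr}(S)$. It contradicts the equivalence asserted in Section 6.2 of Menafoglio and Petris (2016). Their argument correctly expresses the Cokriging prediction as a linear combination of the observations. However, the coefficients of that combination depend on the observations, whereas Trace-Kriging weights are deterministic.

## 5. Isotropic fields in an arbitrary Hilbert space

Under isotropy, the dimension of $\mathcal H$ disappears from the bounds.

**Theorem 3.** *Let the field be isotropic in $\mathbb R^p$, where $p\in\{d,d+1\}$ and $p\ge2$, and let $K\le\infty$. Let $S$ be any design of $n$ sites.*

*(i) For each $\varepsilon>0$ there is a constant $A=A(D,\varepsilon)$ such that some design $S'\subset D$ of at most $An^{d/(p-1)}$ sites, determined by $D$, $\varepsilon$, $n$, $p$ and $C_{tr}$, satisfies*

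$$\mathcal E_{tr}(S')\le(1+\varepsilon)\,\mathcal E_{op}(S).$$

*(ii) For each $\rho>0$ there is a constant $c=c(D,\rho)>0$ with the following property. If every point at distance at most $\rho$ from $D$ lies within $cn^{-1/(p-1)}$ of a design $S'$, then*

$$\sup_{s\in D}\sigma_{tr}^2(s;S')\le5\,\mathcal E_{op}(S).$$

*This bound is achieved by scalar weights that do not depend on the field.*

The constants do not depend on $\mathcal H$ or on the covariance. The exponent $d/(p-1)$ is shown to be optimal in Section 6.1. The proof occupies the rest of this Section.

*Reduction to random waves.* Let $du$ be the uniform probability measure on the unit sphere $\mathbb S^{p-1}$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^p$. The *random wave* of frequency $\omega\ge0$ is the scalar Gaussian field on $\mathbb R^d$ with covariance

$$\Omega_p(\omega|h|)=\int \mathrm e^{\mathrm i\omega u\cdot h}\,du.$$

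Call $w_\omega(s;S)$ its Ordinary Kriging variance. By Schoenberg (1938), a unique finite measure $\mu$ on $[0,\infty)$ satisfies $C_{tr}(s,t)=\int\Omega_p(\omega|s-t|)\,\mu(d\omega)$.

**Proposition 4.** *If the field is isotropic in $\mathbb R^p$, for any $p\ge d$, then for every design and every $s$,*

$$\sigma^2_{op}(s;S)\ge\int w_\omega(s;S)\,\mu(d\omega).\tag{3}$$

*There is a sequence of $\ell^2$-valued fields, isotropic in $\mathbb R^p$ and with the same trace-covariogram, whose operatorial variances converge to the right-hand side for every $s$ and $S$.*

*Proof.* For (3) we may take $S$ finite. First let $K<\infty$. Isotropy makes $C$ symmetric. Applying Schoenberg's theorem to its quadratic forms and polarizing gives

$$C(s,t)=\int\Omega_p(\omega|s-t|)F(\omega)\,\mu(d\omega),$$

with $F(\omega)$ positive semidefinite and of trace one. Given admissible weights, put $s_0=s$ and $\Lambda_0=-I$. Their error is

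$$\iint\Big\|\sum_{i=0}^n\mathrm e^{\mathrm i\omega u\cdot s_i}\Lambda_iF(\omega)^{1/2}\Big\|_{HS}^2\,du\,\mu(d\omega).$$

The matrix $F(\omega)^{1/2}$ has Hilbert–Schmidt norm one. Taking the inner product with it bounds the integrand below by

$$\Big|\sum_{i=0}^n\mathrm e^{\mathrm i\omega u\cdot s_i}\lambda_i(\omega)\Big|^2,\qquad\lambda_i(\omega)=\operatorname{tr}(\Lambda_iF(\omega)).$$

Here $\lambda_0=-1$ and $\sum_{i\ge1}\lambda_i=1$. The integral in $u$ is thus at least $w_\omega(s;S)$.

If $K=\infty$, let $P_J$ project onto the first $J$ basis vectors, and apply the above to $P_JX$ with weights $P_J\Lambda_iP_J$. As $J\to\infty$ the errors converge by dominated convergence, and the Schoenberg measures increase to $\mu$. This proves (3).

For the second assertion, take independent coordinates indexed by the dyadic intervals $\Delta$ of length $2^{-j}$, with covariances $\int_\Delta\Omega_p(\omega|h|)\mu(d\omega)$. Let $\Delta_j(\omega)$ be the interval containing $\omega$. Let $R_\omega(\lambda)$ be the error of finitely supported weights $\lambda$, summing to one, on the wave of frequency $\omega$.

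Predict finitely many coordinates with their own weights, and the others by their value at one site. Increasing the number of the former shows that

$$\sigma_{op}^2(s;S)\le\int\inf_\lambda\ \sup_{\omega'\in\Delta_j(\omega)}R_{\omega'}(\lambda)\ \mu(d\omega).$$

The integrand is at most $4$. It decreases to $w_\omega(s;S)$ as $j\to\infty$, since each $R_\omega(\lambda)$ is continuous in $\omega$. ∎

*A lower bound for a single wave.* Define $W_\omega:L^2(\mathbb S^{p-1})\to L^2(D)$ by

$$W_\omega g(s)=\int\mathrm e^{\mathrm i\omega u\cdot s}g(u)\,du.$$

It has Hilbert–Schmidt norm one, and $W_\omega W_\omega^*$ is the covariance operator of the wave. Let $a_n(W)$ be the Hilbert–Schmidt distance from an operator $W$ to the operators of rank at most $n$. A linear predictor based on $n$ sites takes values in a fixed subspace of $L^2(D)$ of dimension at most $n$. Hence

$$\int_Dw_\omega(s;S)\,ds\ge a_n(W_\omega)^2.\tag{4}$$

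**Lemma 5.** *Let $p$ be as in Theorem 3, let $0<\varepsilon\le1/2$, and suppose $|s|\le R$ on $D$. There is $A_0=A_0(D,R,\varepsilon)$ such that, for all $n\ge1$, all integers $m\ge A_0n^{1/(p-1)}$ and all $\omega\ge0$,*

$$a_n(W_\omega)^2\ge\min\{1-\varepsilon,\ (\mathrm e\,\omega R/m)^{2m}\}.$$

*Proof.* We begin with high frequencies; for $p=d$ the estimate is a form of the trace inequality of Agmon and Hörmander (1976). If $p=d$, let $U=\mathbb S^{p-1}$. If $p=d+1$, let $U=\{u:|u_p|\ge\eta\}$, with $\eta>0$ so small that $U$ has measure at least $1-\varepsilon/2$.

Write $\bar u$ for the first $d$ coordinates of $u$. For every $z\in\mathbb R^d$ and $\delta>0$, the set $\{u\in U:|\bar u-z|\le\delta\}$ has measure $\lesssim\delta^{p-1}$. For $p=d$ this set is a spherical cap. For $p=d+1$, the map $u\mapsto\bar u$ sends the measure on $U$ to one with density $\lesssim1/\eta$.

Choose an integrable $\psi\ge0$ on $\mathbb R^d$, at least $1$ on $D$, whose Fourier transform is supported in the unit ball. For $g$ supported in $U$,

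$$\|W_\omega g\|^2\lesssim\int_{\mathbb R^d}\psi\,|W_\omega g|^2\lesssim\iint_{|\bar u-\bar u'|\le1/\omega}|g(u)||g(u')|\,du\,du'\lesssim\omega^{-(p-1)}\|g\|^2 .$$

The restriction of $W_\omega$ to such functions has squared Hilbert–Schmidt norm at least $1-\varepsilon/2$. Removing its $n$ largest singular values shows that, for a suitable $A_1$,

$$a_n(W_\omega)^2\ge1-\varepsilon\qquad\text{whenever }\omega\ge\omega_1:=A_1n^{1/(p-1)}.\tag{5}$$

We now transfer (5) to $\omega=t\omega_1$, with $0<t<1$. Let $W_\omega^m$ be obtained by replacing the exponential with its Taylor polynomial of degree less than $m$. Taylor's formula and $m!\ge(m/\mathrm e)^m$ give

$$\|W_\omega-W_\omega^m\|_{HS}\le(\mathrm e\,\omega R/m)^m=t^m\delta,\qquad\delta:=(\mathrm e\,\omega_1R/m)^m.\tag{6}$$

There is $b=b(D,R)\ge1$ such that every polynomial $P$ of degree less than $m$ satisfies

$$\|P(\cdot/t)\|_{L^2(D)}\le(b/t)^m\|P\|_{L^2(D)}.$$

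To see this, expand $P$ in products of Legendre polynomials on a cube inside $D$. There are at most $m^d$ terms, and the Legendre polynomial of degree $j$ is bounded by $(2\max\{1,|y|\})^j$ at the real point $y$.

Since $W^m_{\omega_1}g(s)=W^m_\omega g(s/t)$, it follows that $a_n(W^m_{\omega_1})\le(b/t)^ma_n(W^m_\omega)$. By (5) and (6),

$$\tfrac12-\delta\le(b/t)^m\big(a_n(W_\omega)+t^m\delta\big).$$

If $m\ge6\mathrm eRb\,\omega_1$, then $\delta\le b^m\delta\le1/6$. Therefore $(b/t)^ma_n(W_\omega)\ge1/6\ge b^m\delta$, that is, $a_n(W_\omega)\ge t^m\delta$. This is the required bound. The case $\omega=0$ is trivial. ∎

Take $m=\lceil A_0n^{1/(p-1)}\rceil$. Combining (3), (4) and Lemma 5 yields

$$\mathcal E_{op}(S)\ge(1-\varepsilon)\kappa_m,\qquad\kappa_m:=\int\min\{1,(\mathrm e\,\omega R/m)^{2m}\}\,\mu(d\omega).\tag{7}$$

It remains to achieve an error comparable to $\kappa_m$ with scalar weights.

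*Optimized sites.* Let $V$ be the space of polynomials of degree less than $m$, whose dimension is at most $m^d$. By (1) and the Taylor bound in (6), which holds for every $\omega$,

$$\tau_{m^d-1}\le\int\|(I-P_V)W_\omega\|_{HS}^2\,\mu(d\omega)\le\kappa_m.\tag{8}$$

Apply Lemma 1 with $N=m^d-1$ and $r+1=\lceil m^d/\varepsilon\rceil$. We obtain $\mathcal E_{tr}(S')\le(1-\varepsilon)^{-2}\mathcal E_{op}(S)$ with $r\lesssim n^{d/(p-1)}$. Renaming $\varepsilon$ proves part (i).

*Arbitrary well-spread sites.* Take $\varepsilon=1/20$, choose $R\ge2\rho$, and set $c=\rho/(54(A_0+1))$. Fix $s\in D$ and move the origin to $s$. By hypothesis, every point with $|x|\le\rho$ lies within $\rho/(54m)$ of a site.

We use Beurling's sampling argument (Beurling, 1989) to construct weights that reproduce polynomials. Let $a=3/\rho$. For a nonzero real polynomial $P$ of degree at most $m$, put

$$g(x)=P(x)\Big(\frac{\sin a|x|}{a|x|}\Big)^{2m},\qquad M=\max_{|x|\le1/a}|P(x)|.$$

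Chebyshev's growth inequality, applied on lines through the origin, gives $|P(x)|\le M(2a|x|)^m$ for $a|x|\ge1$. Thus $|g|\le M(2/3)^m$ on $\{|x|\ge\rho\}$. On the other hand, $\|g\|_\infty\ge M(\sin1)^{2m}>M(2/3)^m$. So $|g|$ attains its maximum in $\{|x|<\rho\}$.

On every line, $g$ is bounded and of exponential type at most $2ma$. By Bernstein's inequality it has Lipschitz constant at most $2ma\|g\|_\infty$. A site $s_i$ within $\rho/(54m)$ of the maximum point therefore satisfies

$$|P(s_i)|\ge|g(s_i)|\ge\tfrac89\|g\|_\infty\ge\tfrac89|P(0)|.$$

By the Hahn–Banach theorem, there are weights on the sites with $|s_i|\le2\rho$ such that $\sum|\lambda_i|\le9/8$ and $\sum\lambda_iP(s_i)=P(0)$ for all such $P$. In particular, they sum to one. Taylor's formula gives

$$\Big|1-\sum_i\lambda_i\mathrm e^{\mathrm i\omega u\cdot s_i}\Big|\le\tfrac{17}8\min\{1,(\mathrm e\,\omega R/m)^m\}.$$

Squaring and integrating in $u$ and $\omega$, we find $\sigma^2_{tr}(s;S')\le(17/8)^2\kappa_m$. Since $(17/8)^2<5\cdot19/20$, part (ii) follows from (7). ∎

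## 6. The two predictors at the same sites

We now fix the trace-covariogram and give both methods the same data. The Trace-Kriging error is then determined, and we ask how small the operatorial error can be.

### *6.1. Random sites*

Let $Q$ be a cube whose interior contains the closure of $D$. Let $S_n$ consist of $n$ independent uniform points of $Q$, independent of the field. Fix a Matérn trace-covariogram of smoothness $\nu>0$. Its spectral density satisfies $f(\xi)\asymp(1+|\xi|)^{-d-2\nu}$.

**Theorem 6.** *In this setting $\mathbb E\,\mathcal E_{tr}(S_n)\asymp n^{-2\nu/d}$. Moreover,*

$$\inf\ \mathbb E\,\mathcal E_{op}(S_n)\asymp N^{-2\nu/d},$$

*where the infimum is over the fields in a $K$-dimensional space that have the given trace-covariogram and belong to one of the following classes:*

*(a) stationary fields, with $K\le n$; here $N=nK$;*

*(b) fields isotropic in $\mathbb R^d$, with $d\ge2$ and $K\le\infty$; here $N=n\min\{K,n^{1/(d-1)}\}$;*

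*(c) fields isotropic in $\mathbb R^{d+1}$, with $K\le\infty$; here $N=n$.*

*The constants depend only on $D$, $Q$ and the trace-covariogram. The lower bounds hold for every design of $n$ sites. The upper bounds are achieved by fields that do not depend on $n$.*

*Lower bounds.* Place in $D$ a family of $2N+2$ disjoint translates of a smooth bump with zero integral, dilated to diameter of order $(N+1)^{-1/d}$. Every $g$ in their span satisfies $\|\nabla g\|\lesssim(N+1)^{1/d}\|g\|$. At least half of $\int|\hat g|^2$ therefore lies in a ball of radius $\lesssim(N+1)^{1/d}$, and

$$\langle Tg,g\rangle\gtrsim(N+1)^{-1-2\nu/d}\|g\|^2.$$

The min-max principle gives $\tau_N\ge(N+2)\theta_{2N+2}\gtrsim(N+1)^{-2\nu/d}$. All the lower bounds now follow from Lemma 1, Theorem 2(i), and (7)–(8).

*The extremal fields.* Rescale so that $Q=[-\pi,\pi]^d$. We partition the frequency space, up to a null set, into at most $K$ symmetric sets $Z_k$. The coordinates $Y_k$ of the field are independent, with spectral densities $f1_{Z_k}$, and any remaining coordinates are zero. The trace-covariogram is then the prescribed one.

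For (a), take the open unit cubes centred at the points $z\in\mathbb Z^d$. Put two cubes in the same set when $z\equiv\pm z'$ modulo $\lfloor K^{1/d}\rfloor$.

For (b), take the shells $\{j\le|\xi|<j+1\}$ and group them according to $j$ modulo $K$. If $K=\infty$, each shell forms its own set. The resulting field is isotropic in $\mathbb R^d$.

*Each coordinate occupies few frequencies.* For $L\ge1$, let $U_k(L)$ be the set of $z\in\mathbb Z^d$ such that either $|z|\le\sqrt L$, or

$$|z-\xi|\le\sqrt{L/(1+|\xi|)}\quad\text{for some }\xi\in Z_k\text{ with }|\xi|\le L.$$

These sets are symmetric and increase with $L$. We claim that, for a constant $A_2$,

$$|U_k(L)|\le M(L):=A_2\big(L^\gamma+L^d/K\big),\tag{9}$$

where $\gamma=d/2$ in case (a) and $\gamma=d-1$ in case (b).

Consider the frequencies with $t\le1+|\xi|<2t$, for dyadic $1\le t\le2L$. Their margin is at most $y=\sqrt{L/t}$, and $y\ge1/\sqrt2$.

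In case (a), the number of cubes of $Z_k$ that meet this region is $\lesssim1+t^d/K$. Each contributes $\lesssim y^d$ lattice points. Summing over $t$ gives $\lesssim L^{d/2}+L^d/K$.

In case (b), the number of shells is $\lesssim1+L/K$. Each contributes $\lesssim t^{d-1}y+y^d$ lattice points. Since $d\ge2$, the sum of this last expression over $t$ is $\lesssim L^{d-1}$.

The ball $|z|\le\sqrt L$ adds $\lesssim L^{d/2}\le L^\gamma$ points, which proves (9).

Next choose a smooth function $\chi$, compactly supported in the interior of $Q$, with $0\le\chi\le1$ and $\chi=1$ on $D$. Put $g_k=\chi\cdot(Y_k-Y_k(s_1))$. Its Fourier coefficient at $z$ has variance

$$\lesssim\int_{Z_k}\big(|\hat\chi(z-\xi)|^2+|\hat\chi(z)|^2\big)f(\xi)\,d\xi.$$

Let $P_{k,L}$ project onto the frequencies in $U_k(L)$, and use the normalized $L^2(Q)$ norm. The rapid decay of $\hat\chi$ and the definition of $U_k(L)$ give

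$$\sum_k\mathbb E\|g_k-P_{k,L}g_k\|^2\lesssim\int\min\Big\{1,\Big(\frac{1+|\xi|}{L}\Big)^{2\nu+1}\Big\}f(\xi)\,d\xi\lesssim L^{-2\nu}.\tag{10}$$

*The predictor.* We use the multilevel scheme of Krieg (2019). From the sites other than $s_1$, form disjoint batches $B_1,\dots,B_J$ of sizes $n_j=\lceil2^{2\nu+1}M(2^j)\rceil$, with $J\ge0$ as large as possible. Set $g_{k,0}=0$ and

$$g_{k,j}(s)=g_{k,j-1}(s)+\frac1{n_j}\sum_{x\in B_j}(g_k-g_{k,j-1})(x)\sum_{z\in U_k(2^j)}\mathrm e^{\mathrm iz\cdot(s-x)}.$$

Condition on the field, on $s_1$ and on the earlier batches. Step $j$ then estimates each Fourier coefficient of $g_k-g_{k,j-1}$ in $U_k(2^j)$ without bias, with variance at most $\|g_k-g_{k,j-1}\|^2/n_j$. The function $g_{k,j-1}$ has no frequencies outside $U_k(2^j)$.

Put $\epsilon_j=\sum_k\mathbb E\|g_k-g_{k,j}\|^2$. By (9) and (10), for a constant $A_3$,

$$\epsilon_j\le A_3\,2^{-2\nu j}+2^{-2\nu-1}\epsilon_{j-1},\qquad\epsilon_0\lesssim1.$$

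Hence $\epsilon_J\lesssim2^{-2\nu J}$. The batch sizes grow geometrically, so the maximality of $J$ gives $n\lesssim M(2^{J+1})$. Thus

$$2^J\gtrsim\min\{n^{1/\gamma},(nK)^{1/d}\}.$$

The right-hand side equals $N^{1/d}$, both in case (b) and, since $K\le n$, in case (a).

Predict $Y_k(s)$ by $Y_k(s_1)+g_{k,J}(s)$. The weights are real, sum to one, and are bounded uniformly in $k$ by (9). They therefore define admissible diagonal operators. On $D$ the error is $g_k-g_{k,J}$, so $\mathbb E\,\mathcal E_{op}(S_n)\lesssim N^{-2\nu/d}$.

Case (a) with $K=1$ gives the upper bound for $\mathcal E_{tr}$, which depends only on the trace-covariogram. It also gives (c), because $\mathcal E_{op}\le\mathcal E_{tr}$ and the Matérn model is valid in every dimension. ∎

Theorem 6 shows that the exponent in Theorem 3 is optimal. For $K=\infty$, some field and some design of $n$ sites have $\mathcal E_{op}\lesssim n^{-2\nu/(p-1)}$. Any $r$ sites have $\mathcal E_{tr}\gtrsim r^{-2\nu/d}$. A bounded ratio thus requires $r\gtrsim n^{d/(p-1)}$.

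### *6.2. Regular grids*

Let $\Gamma$ be a full-rank lattice in $\mathbb R^d$. In this Subsection the design is all of $\Gamma$, and errors are averaged over one of its cells. Let $\Gamma^*=\{k:k\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Gamma\}$, and let $\mathcal V$ be the Voronoi cell of the origin in $\Gamma^*$. Call $\beta$ the mass that the spectral measure of $C_{tr}$ on $\mathbb R^d$ assigns to the complement of $\mathcal V$.

**Theorem 7.** *If the field is isotropic in $\mathbb R^{d+2}$, then for every $K\le\infty$,*

$$\beta\le\mathcal E_{op}(\Gamma)\le\mathcal E_{tr}(\Gamma)\le2\beta.$$

*Given the trace-covariogram, $\beta$ is the infimum of $\mathcal E_{op}(\Gamma)$ over such fields in $\ell^2$. For $d=1$ and $K=2$, the ratio $\mathcal E_{tr}/\mathcal E_{op}$ can be arbitrarily close to $2$.*

*Proof.* The uniform measure on $\mathbb S^{d+1}$ projects onto the uniform measure on the unit ball of $\mathbb R^d$. The wave of frequency $\omega>0$ therefore has constant spectral density on the ball of radius $\omega$. It follows that $C_{tr}$ has a radially non-increasing spectral density, apart from an atom at the origin, which does not affect the errors.

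Consider any scalar field with such a density $f$. Its averages over large portions of $\Gamma$ tend to zero in mean square, so the unbiasedness constraint has no cost. Predictors then correspond to $\Gamma^*$-periodic functions $H$. Put $f_k(\xi)=f(\xi+k)$ and $\Sigma=\sum_{k\in\Gamma^*}f_k$. The error at $s$ is

$$\int_{\mathcal V}\sum_k|\mathrm e^{\mathrm i(\xi+k)\cdot s}-H(\xi)|^2f_k(\xi)\,d\xi.$$

Minimizing over $H(\xi)$ and averaging over $s$ gives the classical expression (Petersen and Middleton, 1962; Stein, 1999)

$$\int_{\mathcal V}\Big(\Sigma-\frac{\sum_kf_k^2}{\Sigma}\Big)d\xi,\tag{11}$$

with integrand zero where $\Sigma=0$. On $\mathcal V$ we have $f_0=\max_kf_k$. As in the nearest-neighbour bound of Cover and Hart (1967),

$$\Sigma-f_0\le\Sigma-\frac{\sum_kf_k^2}{\Sigma}\le\Sigma-\frac{f_0^2}{\Sigma}\le2(\Sigma-f_0).$$

The integral of $\Sigma-f_0$ over $\mathcal V$ is the spectral mass outside $\mathcal V$. Applied to $C_{tr}$, the last inequality gives $\mathcal E_{tr}\le2\beta$.

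For a wave, $f$ is a multiple of an indicator and the first inequality is an equality. Proposition 4 and dominated convergence then show that $\beta$ is the infimum of $\mathcal E_{op}$.

Finally, take $\Gamma=\mathbb Z$ and two independent coordinates with spectral densities $a1_{[-\pi,\pi]}$ and $1_{[-3\pi,3\pi]}$. Both are waves with $p=3$. Formula (11) gives $\mathcal E_{op}=4\pi$ and $\mathcal E_{tr}=2\pi(4a+6)/(a+3)$. The ratio tends to $2$ as $a\to\infty$. ∎

For example, take the trace-covariogram $\mathrm e^{-|s-t|}$ on a line, sampled at spacing $h\to0$. Then $\mathcal E_{tr}\sim h/3$ and $\beta\sim2h/\pi^2$. The largest possible ratio, over all fields isotropic in $\mathbb R^3$, tends to $\pi^2/6$.

## 7. Discussion: consequences for applications

A linear model of coregionalization with isotropic exponential, Gaussian or Matérn structures is isotropic in every dimension, whatever its ranges and coregionalization operators. Theorem 3 with $p=d+1$ and Theorem 7 apply to all such models. In the plane, Theorem 3 also covers spherical structures, which are valid in $\mathbb R^3$. For these models, a full cross-variography is worth at most a constant factor in the number of sites, regardless of the number of basis coefficients. This gives qualified support to the practical recommendation of Menafoglio and Petris (2016).

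Theorem 3(ii) remains true if an independent stationary nugget of total variance $c_0$ is added. The nugget raises $\mathcal E_{op}$ by at least $c_0$, and raises the error of the weights constructed in the proof by at most $(17/8)^2c_0$.

Large gains do occur when different coordinates of the data carry different spatial frequencies. Wave fields recorded as time series are a natural candidate, since temporal frequency then determines the spatial wavenumber; the economical sampling of a single wave is studied by Chardon et al. (2014). In the plane, Theorem 6(b) gives a largest error ratio of order $\min\{K,n\}^{\nu}$. The threshold $K=n$ thus does have a role: the possible gain increases with $K$ below it and saturates above it.

Proposition 4 also provides a diagnostic. The right-hand side of (3) involves only the trace-covariogram and scalar Kriging systems. If it is close to the Trace-Kriging variance, no cross-covariance model in that isotropy class can improve the prediction appreciably.

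## 8. Conclusion and further research

For mean-square continuous Gaussian fields with known covariance and constant mean, we have reached the following conclusions.

1. To match $n$ sites used with operator weights, up to a constant factor, Trace-Kriging needs in the worst case a number of suitably placed sites of order $nK^2$ in general and $nK$ under stationarity. The condition $K\le n$ does not make the two methods equivalent.

2. Isotropy in $\mathbb R^d$, $d\ge2$, limits this number to order $n^{d/(d-1)}$ in every Hilbert space. Isotropy in $\mathbb R^{d+1}$ limits it to order $n$. Both orders are attained.

3. Under isotropy in $\mathbb R^{d+2}$, the mean Trace-Kriging error on an infinite regular grid is at most twice the operatorial one.

We have not optimized the constants in Theorem 3, which depend on the domain. We also leave open the sharp same-site rates for non-stationary fields, and for stationary fields with $K>n$. Finally, the cost of estimating the covariance is not included in our comparisons.
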